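# Gale–Shapley in MapReduce and Streaming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Gale–Shapley algorithm is the standard way to assign students to colleges. It is hard to run on data that does not fit in memory, because each rejection can cause another. Kumar, Moseley, Vassilvitskii, and Vattani showed that sampling removes such dependencies from many greedy algorithms, and asked whether Gale–Shapley also has an efficient streaming or MapReduce implementation.

We answer this question with nearly matching bounds for streaming and for coordinator-based MapReduce. Suppose that $n$ students each apply to a bounded number of $k$ colleges. We compute the Gale–Shapley matching exactly in $O(k/\delta)$ passes with $\mathrm{poly}(k)\,n^\delta$ memory. Our main result is that this cannot be substantially improved: for every $\epsilon>0$ there is a $\delta>0$ for which $k^{1-\epsilon}$ passes are necessary. This holds for randomized algorithms, for any stable matching, and for markets of only $\mathrm{poly}(k)$ students with at most two applications each. The proof uses reversible computation to embed pointer chasing in a composition of monotone maps. Finally, we show that stable marriage with $n$ agents per side needs $\tilde\Omega(n^{3/2}/p^3)$ memory in $p$ passes.

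**Keywords:** Stable matching, Streaming, MapReduce, Lower bounds, Greedy algorithms

## 1. INTRODUCTION

Deferred acceptance, the algorithm of Gale and Shapley [10], is simple and widely used. Every student applies to his favorite college. A college with too many applicants rejects the worst of them, who moves on to his next choice. When the rejections stop, the assignment is *stable*: no student and college would both gain by leaving it for each other.

**Large markets.** In admissions, the number $n$ of students is far larger than the number $k$ of colleges. The answer is nevertheless short, since a stable matching is described by one cutoff score per college [3].

Kumar et al. [17] studied problems of this shape, with $n$ input elements and a solution of size $k$. Their SAMPLE&PRUNE technique realizes many greedy algorithms with roughly $kn^\delta$ memory and a constant or logarithmic number of rounds, where a direct implementation would take $k$ rounds. They singled out Gale–Shapley as lying outside their framework and left its streaming and MapReduce complexity open.

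**The role of monotonicity.** There are reasons to expect a fast algorithm. For one college the task is selection, which takes $O(1/\delta)$ passes [19]. For many colleges, demand responds monotonically to the cutoffs, and a monotone function can be sandwiched between a few of its quantiles.

The same property obstructs lower bounds. Pointer chasing, the usual source of such bounds, depends on maps that scatter nearby inputs. The question is therefore whether a process whose steps all preserve order can still be inherently sequential.

### 1.1 Main contributions

We show that it can. For application lists of bounded length, the pass complexity of stable admissions is essentially linear in the number of colleges. Table 1 lists our bounds.

| Problem | Memory | Passes | Reference |
|---|---|---|---|
| Admissions, lists of constant length $\ell$ | $O(k^{2\ell}n^\delta)$ | $O(k/\delta)$ | Section 3 |
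| Admissions, lists of length 2 | $\mathrm{poly}(k)\,n^{\delta(\epsilon)}$ | at least $k^{1-\epsilon}$ | Section 5 |
| Interval selection, optimum at most $k$ | $\mathrm{poly}(k)\,n^{\delta(\epsilon)}$ | at least $k^{1-\epsilon}$ | Section 5 |
| Marriage, $n$ agents per side | $\tilde O(n)$ | $\tilde\Omega(n^{1/6})$ | Section 6 |

Table 1: Our results. The algorithm is deterministic, and the lower bounds allow randomization.

The main technical contribution is a lower bound for evaluating a chain of $k$ nondecreasing maps on a domain of size $\mathrm{poly}(k)$. View a point of the domain as a string of digits. A nondecreasing map can insert a digit that depends arbitrarily on the digits before it. It can also erase a digit, provided that it can recompute that digit from the digits before it. These are the two moves of Bennett's reversible pebble game [4], which simulates $R$ sequential steps in $R^{1+\epsilon}$ moves.

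Applied to ordinary pointer chasing, this simulation needs a domain of superpolynomial size. We obtain polynomial size by proving a lower bound for a nested form of pointer chasing, in which all but one of the digits have constant size.

The bounds in Table 1 also count the iterations of MapReduce algorithms that, like those of [17], route their decisions through one machine. We claim no lower bound for unrestricted MapReduce, where a superconstant bound would separate $\mathsf{NC}^1$ from $\mathsf{P}$ [23].

**Improvements on previous work.** Exact stable matching has a sublinear-time PRAM algorithm [9], and *almost* stable matchings can be found quickly in distributed and massively parallel models [5, 21].

Gonczarowski et al. [11] prove an $\Omega(n^2)$ communication bound when different players hold the preferences of the two sides. In that model even checking stability is hard. Our input records carry the preferences of both sides, so one pass checks stability and their argument does not apply. We know of no earlier bounds for exact stable matching in this model.

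For comparison, with $\tilde O(n)$ memory directed reachability needs $\Omega(\log n/\log\log n)$ passes [13] (see also [7]) and can be solved in $n^{1/3+o(1)}$ passes [14]. Hidden pointer chasing gives $\tilde\Omega(n^{1/3})$ passes for $k$-cores and some other problems [1, 2]. Our main bound cannot be inherited from a graph problem on $k$ vertices, since $\mathrm{poly}(k)$ memory would store the entire graph.

For interval selection, Emek et al. [8] achieve ratio $1+1/(2p-1)$ in $p$ passes. We show that this tradeoff is nearly optimal.

**Organization.** Section 2 defines the problems and models, and Section 3 gives the algorithm. Section 4 proves the lower bound for monotone chains, which Section 5 transfers to admissions and interval selection. Section 6 treats stable marriage.

## 2. PRELIMINARIES

We write $[N]=\{1,\dots,N\}$. A word has $O(\log n)$ bits. Randomized algorithms and protocols must be correct with probability $2/3$ on every input.

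### 2.1 Stable matchings

DEFINITION 1 (ADMISSIONS MARKET). *There are $k$ colleges, and college $u$ has a known capacity $q_u$. Each of $n$ students has an ordered list of at most $\ell$ colleges and a score at each of them. Scores are positive integers below $W=n^{O(1)}$ and are distinct within a college. Colleges prefer higher scores. An input element is one student, with his list and scores.*

Under a *cutoff vector* $x\in\{0,\dots,W-1\}^k$, a student attends the first college $u$ on his list at which his score exceeds $x_u$, if there is one. For $A\subseteq[k]$, let $D_A(x)$ be the number of students attending colleges in $A$, and let $q_A=\sum_{u\in A}q_u$. We call $x$ *feasible* if $D_u(x)\le q_u$ for all $u$.

FACT 2 ([3, 10]). *There is a coordinatewise least feasible vector $x^*$, and it induces the student-optimal stable matching. It is reached from $x=0$ by repeatedly increasing $x_u$ by one for some $u$ with $D_u(x)>q_u$.*

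LEMMA 3. *If $y\ge x$ on $A$ and $y\le x$ outside $A$, then $D_A(y)\le D_A(x)$.*

PROOF. Suppose a student attends $u\in A$ under $y$. Under $x$ he still qualifies at $u$, and he still fails at every better college outside $A$. Hence he attends a college in $A$. □

A *marriage market* is a simple bipartite graph on $n$ men and $n$ women, each of whom strictly ranks his or her neighbors. An input element is an edge together with the scores that its two endpoints give it. An edge *blocks* a matching if both endpoints prefer it to their current situation. A matching is stable if no edge blocks it.

FACT 4 (see [22]). *(i) In both kinds of market, all stable matchings match the same agents and fill the same number of seats at each college. (ii) If $M$ and $M'$ are stable in a marriage market and $(a,b)\in M$, then $a$ and $b$ do not both strictly prefer $M'$ to $M$.*

### 2.2 Streaming and MapReduce

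A streaming algorithm makes passes over the elements, which come in an arbitrary order.

In a *coordinator algorithm* with memory $S$, the elements are split arbitrarily among machines. In each *iteration*, a coordinator broadcasts $S$ bits and every machine replies with $S$ bits. The replies are merged into one string of $S$ bits by an associative and commutative operation. Collecting a sample and adding up counters are examples, so SAMPLE&PRUNE fits this model. In MapReduce, an iteration can be run in $O(1/\delta)$ rounds using a tree of fan-in $n^\delta$.

Suppose the elements are divided between two players, Alice and Bob. An algorithm with $S$ bits of memory and $p$ passes or iterations gives a public-coin protocol with $2p$ alternating messages of $S$ bits. The messages are the memory states or the merged replies. All our lower bounds go through this simulation, so we state them only for passes.

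## 3. COUNT&REFINE

In this section we compute the cutoffs $x^*$ exactly. Deferred acceptance may perform $\Theta(n)$ rejections one after another. We avoid this by solving a surrogate market that agrees with the real one at a coarse resolution, and then increasing the resolution near its solution.

THEOREM 5. *For constants $\ell$ and $0<\delta\le1$, the vector $x^*$ can be computed deterministically in $O(k\ell/\delta)$ passes, or coordinator iterations, using $O(k^{2\ell}n^\delta)$ words and polynomial time.*

Let $b=\lceil n^{\delta/\ell}\rceil$, and round $W$ up to $b^H$, where $H=O(\ell/\delta)$. For each college $u$ we keep a partition $\mathcal P_u$ of $\{0,\dots,W-1\}$ into intervals. The *type* of a student is his list together with the intervals that contain his scores.

The *surrogate market* has the same capacities as the real one and the same number of students of each type. For each college $u$ and interval $I\in\mathcal P_u$, the surrogate students whose type includes $(u,I)$ receive the scores $\max I,\max I-1,\dots$ at $u$, in a fixed order. These scores are positive and lie in $I$, because the real scores are distinct.

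Every surrogate student can be regenerated from the counts. The process of Fact 2 therefore solves the surrogate market without reading the input.

**COUNT&REFINE**

1. Let each $\mathcal P_u$ consist of a single interval.
2. In one pass, count the students of each type.
3. Compute the least feasible vector $x$ of the surrogate market.
4. If every $x_u$ lies in a singleton interval of $\mathcal P_u$, return $x$.
5. For each $u$, split the interval containing $x_u$ into $b$ equal parts, unless it is a singleton. Go to step 2.

The analysis uses the following property of least feasible vectors, which holds in every market.

LEMMA 6. *If $A=\{u: y_u<x^*_u\}$ is nonempty, then $D_A(y)>q_A$.*

PROOF. By Lemma 3 it suffices to treat $y=x^*-\mathbf 1_A$.

Fix $u\in A$. Lowering only $x_u^*$ by one destroys feasibility, and it can affect only the student $\sigma_u$ whose score at $u$ equals $x^*_u$. So this student exists, he prefers $u$ to his position under $x^*$, and $D_u(x^*)=q_u$.

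Under $x^*-\mathbf 1_A$, every $\sigma_u$ attends a college in $A$, and so does everyone who did under $x^*$. We are therefore done unless every $\sigma_u$ already attends a college in $A$ under $x^*$.

In that case, the map sending $u$ to the college of $\sigma_u$ has a cycle $C\subseteq A$. The students $\sigma_u$ with $u\in C$ attend different colleges, so they are distinct. Passing to $x^*-\mathbf 1_C$ moves each of them to $u$ and moves nobody else. No college's load changes, which contradicts the minimality of $x^*$. □

LEMMA 7. *In every iteration, either some $x_u$ lies in the same nonsingleton interval as $x^*_u$, or $x=x^*$ and every $x_u$ lies in a singleton.*

PROOF. Suppose the first alternative fails. Let $g_u$ be the largest point of the interval containing $\min(x_u,x^*_u)$. If $x_u=x_u^*$, then $g_u=x_u$. Otherwise
$$\min(x_u,x^*_u)\le g_u<\max(x_u,x^*_u).$$
A student's type determines his college under $g$, so the real demand $D$ and the surrogate demand $\tilde D$ agree at $g$.

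Let $A=\{u:x_u<x^*_u\}=\{u:g_u<x^*_u\}$. We have $g\ge x$ on $A$ and $g\le x$ outside $A$. Lemma 3 gives
$$D_A(g)=\tilde D_A(g)\le \tilde D_A(x)\le q_A.$$
By Lemma 6, $A$ is empty. Exchanging the two markets shows that $\{u:x_u>x_u^*\}$ is also empty. Thus $x=x^*$, and since the first alternative fails, every $x_u$ lies in a singleton. □

PROOF OF THEOREM 5. By Lemma 7 the returned vector is $x^*$, and every earlier iteration splits the interval containing $x^*_u$ for some $u$. This happens at most $H$ times per college, so there are at most $kH+1$ passes. Each partition has at most $1+kHb$ intervals. Hence there are at most $(1+k(1+kHb))^\ell=O(k^{2\ell}n^\delta)$ types. □

## 4. MONOTONE CHAINS

In this section we prove the communication bound behind our main result.

DEFINITION 8 (MONOTONE CHAIN). *A chain of length $L$ and width $N$ consists of nondecreasing maps $f_1,\dots,f_{L-1}:[N]\to[N]$ and $f_L:[N]\to\{0,1\}$. Each map is held by Alice or by Bob. The output of the chain is $f_L(\cdots f_1(1)\cdots)$.*

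THEOREM 9. *For every $\epsilon\in(0,1)$ there is a $\gamma$ such that the following holds for all $c\ge1$ and all sufficiently large $k$. For some $L\le k-2$ and $N\le k^{\gamma c}$, every randomized protocol that computes the output of chains of length $L$ and width $N$ with messages of $k^c$ bits uses more than $k^{1-\epsilon}$ messages.*

### 4.1 Nested pointer chasing

Fix integers $\kappa\ge3$, $h\ge 1$, $B\ge 1$, and an even $m\ge2$. Consider the tree of height $h$ in which each internal node has one child for every string over $[m]$ of length less than $\kappa$, including the empty string.

At each leaf $v$, Alice holds a *pointer* $a_v\in[B]$ and Bob holds a *table* $T_v:[B]\to[m]$. The *value* of $v$ is $T_v(a_v)$.

An internal node has $\kappa$ *active* children $c_1,\dots,c_\kappa$. Here $c_i$ is the child whose label is the string of values of $c_1,\dots,c_{i-1}$. The value of the node is the value of $c_\kappa$. The players must decide whether the value of the root exceeds $m/2$.

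LEMMA 10. *Without communicating, the players can reduce this problem to a monotone chain of length $3(2\kappa-1)^h+1$ and width $Bm^{\kappa h}$.*

PROOF. Order all products lexicographically. Let $\Pi,Y,Z$ be finite ordered sets and let $\varphi:\Pi\to Y$ be arbitrary. Define
$$\mathrm{ins}_\varphi(\pi,\zeta)=(\pi,\varphi(\pi),\zeta),\qquad
\mathrm{del}_\varphi(\pi,y,\zeta)=\begin{cases}(\pi,\min Z)& y<\varphi(\pi),\\ (\pi,\zeta)& y=\varphi(\pi),\\ (\pi,\max Z)& y>\varphi(\pi).\end{cases}$$
Both maps are nondecreasing.

The *address* of a node is the concatenation of the labels on its path from the root. Its *shape* is the sequence of lengths of these labels. The addresses identify the nodes of a given shape with the set $\Pi$ of all strings of one length.

We claim the following for every shape of height $j$ and every nonempty finite ordered set $Z$. There are two sequences of $3(2\kappa-1)^j$ nondecreasing maps, each map known to one player, whose compositions satisfy
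$$\mathrm{Put}(\pi,\zeta)=(\pi,\mathrm{val}(\pi),\zeta),\qquad \mathrm{Take}(\pi,\mathrm{val}(\pi),\zeta)=(\pi,\zeta)$$
for all $\pi\in\Pi$ and $\zeta\in Z$. Moreover, every set involved has size at most $Bm^{(\kappa-1)j+1}|\Pi||Z|$.

For $j=0$, write $a=a_\pi$ and $y=T_\pi(a)$. Put is
$$(\pi,\zeta)\mapsto(\pi,a,\zeta)\mapsto(\pi,a,y,\zeta)\mapsto(\pi,y,\zeta).$$
These steps are an insertion by Alice, an insertion by Bob, and a deletion by Alice. Take traverses the same states backward, with insertions and deletions exchanged.

For $j>0$, let $y_1,\dots,y_\kappa$ be the values of the active children of $\pi$. The $i$th of these children has address $(\pi,y_1,\dots,y_{i-1})$, and its shape does not depend on the input.

By induction, $\kappa$ calls to Put lead from $(\pi,\zeta)$ to $(\pi,y_1,\dots,y_\kappa,\zeta)$. Then $\kappa-1$ calls to Take, with $[m]\times Z$ in place of $Z$, remove $y_{\kappa-1},\dots,y_1$ in that order. This leaves $(\pi,y_\kappa,\zeta)$ and defines Put. Take again traverses the same states backward. Each of the $2\kappa-1$ calls has $|\Pi||Z|$ larger by a factor of at most $m^{\kappa-1}$, which proves the claim.

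Apply Put at the root with $|Z|=1$, and append the map that compares the result with $m/2$. Identify each ordered set with an initial segment of $[Bm^{\kappa h}]$, and extend each map by repeating its last value. □

### 4.2 The cost of guessing ahead

Since $m$ will be a constant, the players can afford to guess many values before they learn them. We show that they cannot guess more than some number $d$ at once, and that this saves only a limited number of messages.

The first step of the proof is the density-restoring partition of Göös, Pitassi, and Watson [12]. Mao, Yang, and Zhang [18] used it in a similar way for ordinary pointer chasing.

LEMMA 11. *Let $d\ge0$ be an integer and let $r<(\kappa-1)^h/\kappa^d$. Put $R=\kappa^h$ and $P=50Rr(S+1)$. On uniformly random inputs, a deterministic protocol with $r$ messages of $S$ bits solves nested pointer chasing with probability at most*
$$0.55+2P/B+1.1P/m^{d+1}.$$

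PROOF. A node is *live* if it is the root or an active child of a live node. There are $R$ live leaves, so the natural evaluation of the root reads $R$ pointers and $R$ table entries. The *witness* of a node is the leaf reached from it by repeatedly taking the last active child.

If a node has label $(y_1,\dots,y_i)$, then for each $j\le i$ it *requires* the value $y_j$ from its sibling labeled $(y_1,\dots,y_{j-1})$. The *predecessors* of $v$ are the nodes from which $v$ or one of its ancestors requires a value. Their subtrees are disjoint. The node $v$ is live exactly when all of them have their required values, and in that case they are live too.

*Step 1: fixing coordinates.* Let $\eta=1/(25R)$. Alice's coordinates are her pointers, over the alphabet $\Sigma=[B]$. Bob's coordinates are his table entries, over $\Sigma=[m]$.

Consider a set $X$ of one player's inputs that is constant on certain *fixed* coordinates, and call the other coordinates *free*. We say that $X$ is *spread* if, for every set $J$ of free coordinates and every $\alpha\in\Sigma^J$,
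$$\Pr_{x\in X}[x_J=\alpha]\le\big((1+\eta)/|\Sigma|\big)^{|J|}.$$

After each message we partition the speaker's set $X$ of consistent inputs into spread parts. Start with $X'=X$. Choose a maximal, possibly empty, set $J$ of free coordinates such that some $\alpha$ has probability at least $((1+\eta)/|\Sigma|)^{|J|}$ in $X'$. Remove the part $\{x\in X':x_J=\alpha\}$ from $X'$, declare $J$ fixed in that part, and repeat. By maximality each part is spread.

We reveal which part contains the speaker's input. Conditioned on the history after any message, the input is then uniform on a product of two spread sets.

Define the deficiency of $X$ as $\ln(|\Sigma|^{f}/|X|)\ge0$, where $f$ is the number of free coordinates. A message raises it by at most $S$ in expectation. Passing to a part raises it by at most $\ln(|X|/|X'|)-|J|\ln(1+\eta)$, where $X'$ is the remainder from which the part was removed. The first term has expectation at most $\int_0^1\ln(1/t)\,dt=1$. The deficiencies start at zero, so the expected number of coordinates ever fixed is at most
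$$r(S+1)/\ln(1+\eta)\le P.$$

Given a history, the *ideal* distribution keeps the fixed coordinates and makes the free ones independent and uniform. Suppose an event is decided by adaptively reading at most $2R$ coordinates. Summing over the accepting paths shows that its conditional probability is at most $(1+\eta)^{2R}<1.1$ times its ideal probability.

*Step 2: two unlikely events.* For a node $v$ with witness $w$, let $\tau(v)$ be the index of the message at which $a_w$ becomes fixed, or $\infty$ if it never does. Call $v$ *hidden* as long as entry $a_w$ of $T_w$ is free.

Let $E_1$ be the event that, for some leaf $w$, entry $a_w$ of $T_w$ becomes fixed while $a_w$ is free. Given the history, a free pointer selects any particular newly fixed entry with probability at most $2/B$. Thus $\Pr[E_1]\le2P/B$.

Let $E_2$ be the event that the pointer of some live leaf becomes fixed while more than $d$ of its predecessors are hidden. Condition on a history whose last message fixes the pointer of a leaf $v$.

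In the ideal distribution, the subtrees of the predecessors of $v$ are independent. Suppose that predecessor $u$ is hidden with probability $p_u$. The evaluation of $u$ locates the entry holding its value before reading that entry. So $u$ is hidden and has its required value with probability $p_u/m$. The ideal probability that $v$ is live with more than $d$ hidden predecessors is therefore at most
$$\sum_{|U|>d}\ \prod_{u\in U}\frac{p_u}{m}\prod_{u\notin U}(1-p_u)\le m^{-d-1},$$
where $U$ ranges over sets of predecessors. Evaluating the root decides this event. Summing over the pointers that become fixed gives $\Pr[E_2]\le1.1P/m^{d+1}$.

*Step 3: counting messages.* Fix an input for which neither event occurs. For a live node $v$, let $\lambda_t(v)$ be the number of its predecessors $u$ with $\tau(u)\ge t$.

Suppose $v$ is a live leaf with $\tau(v)<\infty$. Message $\tau(v)$ is Alice's and $E_1$ fails, so every predecessor counted by $\lambda_{\tau(v)}(v)$ is still hidden after that message. Since $E_2$ fails, $\lambda_{\tau(v)}(v)\le d$.

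We claim that every live node $v$ of height $j$ with $\tau(v)<\infty$ satisfies
$$\Phi(v):=\sum_{t=1}^{\tau(v)}\kappa^{\,d-\lambda_t(v)}\ \ge\ (\kappa-1)^j .$$
For a leaf, the last term is at least one. For an internal node with active children $c_1,\dots,c_\kappa$, we have $\tau(c_\kappa)=\tau(v)$ and
$$\lambda_t(c_i)=\lambda_t(v)+|\{s<i:\tau(c_s)\ge t\}|.$$

If some $\tau(c_s)$ exceeds $\tau(v)$, then $\lambda_t(c_\kappa)\ge\lambda_t(v)+1$ for all $t\le\tau(v)$. Hence $\Phi(v)\ge\kappa\,\Phi(c_\kappa)\ge(\kappa-1)^j$.

Otherwise, for each $t$, the children with $\tau(c_i)\ge t$ have the distinct differences $\lambda_t(c_i)-\lambda_t(v)=0,1,2,\dots$. Summing a geometric series gives
$$\kappa(\kappa-1)^{j-1}\le\sum_i\Phi(c_i)\le\frac{\kappa}{\kappa-1}\,\Phi(v),$$
and the claim follows.

If $\tau(\mathrm{root})$ were finite, the claim would give $r\kappa^d\ge(\kappa-1)^h$, contrary to our assumption. So outside $E_1\cup E_2$, the root is hidden when the protocol ends. Given any final history, the ideal probability that the root is hidden and the announced answer is correct is at most $1/2$. The true probability is therefore at most $0.55$. □

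PROOF OF THEOREM 9. Choose $\kappa\ge3$ with $\kappa-1\ge(2\kappa-1)^{1-\epsilon/4}$. Let $h$ be the largest integer with $3(2\kappa-1)^h+3\le k$, and let $d=\lfloor\epsilon h/4\rfloor$. For large $k$ we have $k\le(2\kappa-1)^{2h}$ and
$$(\kappa-1)^h/\kappa^d\ge(2\kappa-1)^{(1-\epsilon/2)h}>k^{1-\epsilon}.$$

Let $B=\lceil k^{3c}\rceil$, and let $m$ be the least even integer that is at least $(2\kappa-1)^{24c/\epsilon}$. Then $m^{d+1}\ge k^{3c}$. The chain of Lemma 10 has length at most $k-2$ and width at most $k^{\gamma c}$, where $\gamma=4+25\kappa/\epsilon$.

Suppose a protocol for such chains has $r\le k^{1-\epsilon}$ messages of $S\le k^c$ bits. Fixing its coins gives a deterministic protocol for nested pointer chasing that succeeds with probability at least $2/3$ on uniform inputs. But $P=o(k^{3c})$, so Lemma 11 bounds this probability by $0.55+o(1)$. □

## 5. A LOWER BOUND FOR ADMISSIONS

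We now turn a monotone chain into a market, which yields our main theorem.

THEOREM 12. *For every $\epsilon\in(0,1)$ there is a $\delta>0$ such that the following holds for every constant $c\ge0$ and all sufficiently large $k$. Any randomized algorithm with $O(k^cn^\delta)$ words of memory needs at least $k^{1-\epsilon}$ passes to decide whether a given college is empty in the stable matchings of an admissions market. This holds even when $\ell=2$ and $n\le\mathrm{poly}(k)$.*

The question is well posed by Fact 4(i). Given the cutoffs of any stable matching, one more pass answers it. So the bound also applies, up to one pass, to computing such cutoffs.

PROOF. Given a chain, create colleges $0,1,\dots,L+1$, and add unused colleges to reach $k$. Colleges $0$ and $L+1$ have one seat each.

Each college $i\in[L]$ has $2N$ seats and $2N$ *residents*. They rank it first and have scores $1,\dots,2N$ there. Since $f_i$ is nondecreasing, there is a word $w_i$ with $N$ letters $\leftarrow$ and $N$ letters $\rightarrow$ in which exactly $f_i(x)$ letters $\rightarrow$ precede the $x$th letter $\leftarrow$. The $j$th letter of $w_i$ gives the second choice of the resident with score $j$:

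- for $\leftarrow$, it is college $i-1$, with score $4N+j$;
- for $\rightarrow$, it is college $i+1$, with score $2N+j$.

One further student lists only college $1$, with score $2N+1$. The player who holds $f_i$ can generate the residents of college $i$.

Run deferred acceptance, letting the residents apply first. They exactly fill colleges $1,\dots,L$. The further student then starts a single sequence of displacements. Each arrival at college $i$ expels its lowest remaining resident, who moves as the next letter of $w_i$ dictates. At most $N$ students arrive from each side, so there is always a resident to expel.

The resulting walk ends at college $0$ or college $L+1$. As is customary for walks on a line [16], we count edge crossings. Let $U_i$ be the number of moves from $i$ to $i+1$, and put $U_0=1$.

Suppose the walk ends at $0$. Each visited college $i\in[L]$ makes $U_{i-1}$ moves to the left, and its last move is one of them. So $U_i=f_i(U_{i-1})$. This is positive for $i<L$, so all of $1,\dots,L$ are visited. The output of the chain is therefore $U_L=0$.

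Suppose the walk ends at $L+1$. Each college $i\in[L]$ makes only $U_{i-1}-1$ moves to the left, so $U_i\le f_i(U_{i-1})$. By monotonicity, the output of the chain is at least $U_L=1$.

Thus college $L+1$ is empty exactly when the output is $0$. Apply Theorem 9 with $\epsilon/2$ and exponent $c'=2c+2$, and put $\delta=1/(2\gamma+4)$. The market has $n=2NL+1\le k^{(\gamma+2)c'}$ students, so $n^\delta\le k^{c+1}$. For large $k$ the memory is at most $k^{c'}$ bits. The number of passes therefore exceeds $k^{1-\epsilon/2}/2\ge k^{1-\epsilon}$. □

Kumar et al. also asked, more broadly, which greedy algorithms can be parallelized. Theorem 9 rules out their approach for a textbook example: selecting the largest number of disjoint intervals among $n$ given ones. The greedy rule solves this problem with one pass per selected interval.

COROLLARY 13. *The bound of Theorem 12 also holds for interval selection with optimum at most $k$, even if a $(1+1/k)$-approximation suffices.*

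PROOF. For $i\in[L]$ and $x\in[N]$, create the half-open interval
$$I(i,x)=\big[(i-1)(N+1)+x,\ \ i(N+1)+f_i(x)\big).$$
Omit those with $i=L$ and $f_L(x)=1$. Intervals with the same $i$ intersect, and $I(i,x)$ is disjoint from $I(i+1,y)$ exactly when $y\ge f_i(x)$. By monotonicity, the optimum is $L$ if the output of the chain is $0$, and at most $L-1$ otherwise. The parameters are chosen as in Theorem 12. □

## 6. STABLE MARRIAGE

In this section we consider one-to-one markets. Here the solution has size $n$ and the input has at most $n^2$ elements. Such a market has no room for the chains of Section 4, so we use a different construction.

THEOREM 14. *Any randomized $p$-pass algorithm that decides whether a given agent is matched in the stable matchings of a marriage market needs $\Omega\big(n^{3/2}/(p^3\sqrt{\log n})\big)$ bits. In particular, finding a stable matching with $\tilde O(n)$ memory takes $\tilde\Omega(n^{1/6})$ passes.*

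We prove a query bound for a walk on a grid, lift it to communication, and then realize the walk in a market.

### 6.1 A walk on a grid

Let $L$ be odd. The input is a bit $z(t,x)$ for each *cell* $(t,x)$ with $0\le t<L$ and $0\le x\le L$. Put $X_0=0$ and $X_{t+1}=X_t+z(t,X_t)$. Let $F(z)=1$ if $X_L>L/2$, and $F(z)=0$ otherwise.

Like O'Donnell and Servedio [20], we bound query complexity through influences. Here we need to control the influence of a whole batch of queries.

LEMMA 15. *A randomized algorithm that computes $F$ with error at most $0.4$, making its queries in $r$ batches, makes $\Omega(L^{3/2}/r^2)$ queries.*

PROOF. Take $z$ uniformly at random, and call a cell *pivotal* if flipping it changes $F$. Condition on the algorithm's coins and on the answers to the batches so far. The unqueried bits remain independent and uniform.

Let $H_t(x)$ be the conditional probability that the walk started at $(t,x)$ ends above $L/2$. Two walks cannot cross without meeting, so $H_t$ is nondecreasing. For an unqueried cell $e=(t,x)$, let $\rho_e$ be the probability that $X_t=x$, and let $g_e=H_{t+1}(x+1)-H_{t+1}(x)$. Then $e$ is pivotal with probability $\rho_eg_e$.

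We claim that, summing over unqueried cells,
$$\sum_e\rho_eg_e^2\le1\qquad\text{and}\qquad\sum_e\rho_e^2g_e\le1 .$$

For the first inequality, $H_t(X_t)$ is a martingale. It moves by $\pm g_e/2$ at an unqueried cell $e$ and stays put at a queried cell. Its final variance is at most $1/4$.

For the second, let $X'$ be a conditionally independent copy of $X$, and put $\Delta_t=|H_t(X_t)-H_t(X'_t)|$. If $X_t\ne X'_t$, the next step cannot reverse their order, so the expected change of $\Delta_t$ is zero. If both walks are at a queried cell, $\Delta_t$ stays zero. If both are at an unqueried cell $e$, its expected increase is $g_e/2$. Hence $\sum_e\rho_e^2g_e/2=\mathbb E\Delta_L\le1/2$.

By Hölder's inequality, the expected number of pivotal cells in the next batch $Q$ of new queries is
$$\sum_{e\in Q}(\rho_eg_e^2)^{1/3}(\rho_e^2g_e)^{1/3}\le|Q|^{1/3}.$$
So $T$ queries in $r$ batches include at most $r^{2/3}T^{1/3}$ pivotal cells in expectation.

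On the other hand, for each $t$ the cell $(t,X_t)$ is pivotal with probability $\Pr[\mathrm{Bin}(L-1,1/2)=(L-1)/2]=\Theta(L^{-1/2})$. On every input, a correct algorithm queries each pivotal cell with probability at least $1-2\cdot0.4$. Therefore $r^{2/3}T^{1/3}=\Omega(\sqrt L)$. □

We use the following special case of the round-preserving lifting theorem of Chattopadhyay et al.

THEOREM 16 ([6, Theorem 5.1]). *There is a constant $c_0$ with the following property. Let $F$ be a function of $M$ bits and let $b=\lceil c_0\log M\rceil$. Suppose each bit is the inner product modulo 2 of a $b$-bit string held by Alice and one held by Bob. Then a public-coin protocol for $F$ with $r$ messages, $C\le2bM$ bits in total, and error $1/3$ yields a randomized algorithm for $F$ with $O(C/b+1)$ queries in $r$ batches and error $1/3+o(1)$.*

### 6.2 From reachability to marriage

Our gadget is in the spirit of Irving and Leather's realization of partial orders by rotations [15]. To keep the market small, each agent will take part in many rotations.

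Start with a perfect matching $M_0$ and a sequence of *swaps*, in each of which two couples exchange partners. Let $M_j$ be the matching after $j$ swaps. Assume that a dissolved couple is never formed again. The couples that occur are the *regular* edges. Men prefer earlier regular partners, and women prefer later ones.

An agent ranks another edge *at swap $j$* by placing it between his or her partners just before and just after that swap. Ties are broken by the partner's name. We define two kinds of arcs between swaps.

- A *natural arc* $i\to j$ exists when $j$ is the next swap of one of the agents in swap $i$.
- A *wire* $i\to j$, with $i<j$, is an added nonregular edge between a man of swap $j$ and a woman of swap $i$. He ranks it at $j$, and she ranks it at $i$. Different wires must use different pairs of agents.

Finally, choose a *source* swap and a *target* swap. Add a woman $b_0$ adjacent only to one man of the source, who ranks her at the source. Add a man $a_0$ adjacent only to one woman of the target, who ranks him at the target.

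LEMMA 17. *The man $a_0$ is matched in the stable matchings if and only if the target is reachable from the source.*

PROOF. Call a set $I$ of swaps *closed* if no arc enters it from outside. Performing only the swaps in a closed set $I$ gives a matching $M_I$.

A regular edge could block $M_I$ only if the swap dissolving it were in $I$ and the swap forming it were not. A wire $i\to j$ blocks exactly when $j\in I$ and $i\notin I$. So $M_I$ is stable in the market without $a_0$ and $b_0$. In particular, so is every $M_j$. The edge of $b_0$ blocks $M_I$ exactly when $I$ contains the source. The edge of $a_0$ blocks it exactly when $I$ omits the target.

If the target is unreachable, let $I$ be the set of swaps from which it can be reached. Then $M_I$ is stable and leaves $a_0$ single. By Fact 4(i), so does every stable matching.

Conversely, let $M$ be stable with $a_0$ single. Both $M$ and $M_0$ are stable in the market without $a_0$, so they match the same agents. Thus $M$ is a perfect stable matching of the market without $a_0$ and $b_0$, and we apply Fact 4(ii) in that market. Both endpoints of a wire $i\to j$ strictly prefer $M_i$ to the wire, so $M$ contains only regular edges.

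Say that an agent has *passed* one of its swaps if its partner in $M$ is one that it acquires at that swap or later. Let swap $j$ turn $(a,b),(a',b')$ into $(a,b'),(a',b)$.

- If $a$ has passed $j$, then so has $b$, since otherwise $(a,b)$ blocks $M$.
- If $b$ has passed $j$, then so has $a'$, since otherwise both members of $(a',b)\in M_j$ strictly prefer $M$.

By symmetry, either all four agents have passed $j$ or none has. The set of passed swaps is entered by no natural arc. Since no edge blocks $M$, it is entered by no wire, contains the target, and omits the source. Hence the target is unreachable. □

### 6.3 Laying out the walk

Let each $z(t,x)$ be the inner product of $b$-bit strings $\alpha(t,x)$ and $\beta(t,x)$, held by Alice and Bob, where $b\ge2$.

LEMMA 18. *Without communicating, the players can produce a market as in Section 6.2, with $O(Lb)$ agents, in which the target is reachable exactly when $F(z)=0$.*

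PROOF. *Swaps.* Put $J=4(L+1)+(2b+1)L$ and $V=8J+64L$. A *wall* has $V$ women at fixed positions $0,\dots,V-1$ on a cycle, each initially matched to a man. In row $y=0,\dots,32L$, for every position $i\equiv y\pmod 2$, swap $(i,y)$ exchanges the men at positions $i$ and $i+1$.

Each man moves steadily in one direction and does not complete the cycle, so no couple repeats. The natural arcs are $(i,y)\to(i\pm1,y+1)$. We use two disjoint walls and order all swaps by row, then by position.

For a *column* $0\le j<J$, a *state* $s\in\{0,1,2,3\}$, and a *level* $0\le x\le L$, let $v(j,s,x)$ be swap $(8j+2s,\,32x)$ of wall $j\bmod2$. Call these swaps *marked*. The cycle is long enough that no natural path between marked swaps goes around it.

*Wires.* Every wire has the form $v(j,s,x)\to v(j+1,s',x)$. It joins the woman at position $i=8j+2s$ in the first swap to the right-moving man of the second swap, who is at position $i'=8(j+1)+2s'$. They belong to different walls, so the edge is not regular. The man started at position $i'-32x$ modulo $V$, and $2\le i'-i\le14$. Hence the two agents determine $i$, $i'$, and $x$, and different wires use different pairs.

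Divide the columns into consecutive blocks $K_0,G_0,K_1,\dots,G_{L-1},K_L$. Each $K_t$ has four columns and each $G_t$ has $2b+1$. At every level $x$, add the following wires.

- In $K_t$, every marked swap is wired to state $0$ of the next column, if there is one.
- In $G_t$, read a state as a pair of bits $(\sigma,\omega)$, with state $0$ equal to $(0,0)$. For $i=1,\dots,b$, two consecutive column transitions are wired as
$$(\sigma,\omega)\to(\sigma,\alpha_i(t,x))\quad\text{and then}\quad(\sigma,\omega)\to(\sigma\oplus\omega\beta_i(t,x),\,0).$$
- In the last column of $G_t$, only state $0$ has a wire. It leads to state $0$ of the next column.

The *run* of $G_t$ at level $x$ is the path of wires from state $0$ of its first column to its last column. It ends in state $(z(t,x),0)$. Each wire depends on the input of at most one player, and the scores of all potential edges can be fixed in advance.

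The source is $v(0,0,0)$ and the target is $v(J-1,0,(L-1)/2)$.

*The walk can be followed.* We show by induction that state $0$ of the last column of $K_t$ is reachable at level $X_t$. This is clear for $t=0$. From that swap, follow the run of $G_t$ to its last column $j$. If $z(t,X_t)=0$, a wire leads into $K_{t+1}$. Otherwise a natural path leads to $v(j+2,0,X_t+1)$, which is in the same wall, 32 rows later and at most 16 positions away. In both cases, wires complete the induction step. If $X_L\le(L-1)/2$, a final natural path reaches the target.

*Nothing does better.* We claim that every reachable marked swap, at level $x$, satisfies the following.

- If it lies in $K_t$, then $x\ge X_t$.
- If it lies in $G_t$, then either $x>X_t$, or $x=X_t$ and it lies on the run.

This holds at the source. Wires preserve it: a wire leaving $G_t$ is reached either at a level $x\ge X_t+1\ge X_{t+1}$, or at level $X_t$ with $z(t,X_t)=0$.

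It remains to consider a natural path from a marked swap of $K_t$ or $G_t$, at a level $x\ge X_t$, to a marked swap at level $x+e$, where $e\ge1$. The path moves at most $32e$ positions. Each block spans at least 32 positions, so at most $e$ block boundaries separate its endpoints. It therefore ends in some $K_{t'}$ with $t'\le t+e$, or in some $G_{t'}$ with $t'<t+e$. Since $X_{t'}\le X_t+\max(0,t'-t)$, the claim is preserved.

In particular, the target is reachable only if $X_L\le(L-1)/2$. □

PROOF OF THEOREM 14. Take $M=L(L+1)$ and $b$ as in Theorem 16. Choose an odd $L=\Theta(n/\log n)$ so that the market of Lemma 18 has at most $n$ agents per side, and pad it with isolated agents.

By Lemmas 17 and 18, a $p$-pass algorithm with $S$ bits gives a protocol for $F$ with $2p$ messages and $C=2pS$ bits. If $C>2bM$, the bound already holds. Otherwise Theorem 16 and Lemma 15 give
$$pS/b+1=\Omega(L^{3/2}/p^2).$$
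When $L^{3/2}/p^2$ exceeds a large constant, this yields $S=\Omega(bL^{3/2}/p^3)$, which is the stated bound. In the remaining case the stated bound is less than one bit. □

## 7. CONCLUSIONS

We determined the pass complexity of Gale–Shapley with bounded lists up to a factor of $k^\epsilon$. The number of passes need not grow with the number of students. It must, however, grow almost linearly with the number of colleges, so the speedup that sampling gives for submodular greedy algorithms is not available. Stable marriage also needs polynomially many passes in near-linear memory.

Three questions remain open. The memory of our algorithm is exponential in the list length, and we do not know whether $\tilde O(k)$ passes suffice for unrestricted lists. We have no upper bound matching Theorem 14. Finally, our lower bounds do not cover MapReduce algorithms in which all machines exchange data freely.
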